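\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\supp}{supp}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\def \proof {\noindent {\bf Proof.}\ \ }
\def \endproof {{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}

\title{The number of measurements that basis pursuit needs\\ for a given distribution of the entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lecu\'e and Mendelson constructed a random variable with many subgaussian moments for which basis pursuit fails on the corresponding iid matrix. We replace this example by a formula. For \emph{every} mean-zero, variance one random variable with the small ball property and every $2\le d\le n$, the number of measurements needed to reconstruct all $d$-sparse vectors in $\R^n$ is, up to constants, $d\log(en/d)/\E\min\{1,\sqrt d/\Psi_d(X)\}$, where $\Psi_d(X)$ is an empirical subexponential norm of one measurement vector. This gives a tail condition that is necessary and sufficient for reconstruction at the gaussian rate.

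For power tails we prove that there is a sharp threshold, located by the harmonic mean of the largest entry of a row. We also find the exact constant in the threshold of the worst distribution with a bounded $p$-th moment.
\end{abstract}

Let $\Gamma$ be an $N\times n$ matrix. Basis pursuit tries to find a sparse vector $v\in\R^n$ from the data $\Gamma v$ by minimizing $\norm{t}_1$ subject to $\Gamma t=\Gamma v$.

\begin{Definition}
The matrix $\Gamma$ has the exact reconstruction property of order $d$, written ER($d$), if each $v$ with at most $d$ nonzero coordinates is the unique solution of this problem.
\end{Definition}

Throughout, $x$ is a mean-zero, variance one random variable, whose law may depend on $n$, and $X=(x_1,\dots,x_n)$ consists of independent copies of $x$. The matrix $\Gamma=(x_{ij})$ \emph{generated by $x$} has independent copies $X_1,\dots,X_N$ of $X$ as rows. We drop the usual factor $N^{-1/2}$, which has no effect on ER($d$), and we write
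$$L=\log(en/d).$$
By symmetrization and Khintchine's inequality, there is an absolute constant $c>0$ for which
\begin{equation}\label{eq:khin}
c\,\E|x|\,\norm{h}_2\le \E|\inr{X,h}|\le\norm{h}_2\qquad(h\in\R^n).
\end{equation}
By the Paley--Zygmund inequality, the small ball property for $X$, namely $P(|\inr{X,h}|>c'\norm{h}_2)\ge c'$ for all $h\neq0$, therefore amounts to a lower bound on $\E|x|$.

A gaussian matrix satisfies ER($d$) once $N\gtrsim dL$. Lecu\'e and Mendelson \cite{LM17} proved that $\log n$ subgaussian moments are enough for the same conclusion; see also Dirksen, Lecu\'e and Rauhut \cite{DLR}. Abdalla and K\"ummerle \cite{AK} lowered the number of moments to $\log(en/d)$. Our starting point is the following result in the opposite direction.

\begin{Theorem}[\cite{LM14}]\label{thm:LM}
If $n\ge c_0$ and $N\log N\le c_1n$, there is some $x$ with $\norm{x}_{L_4}\le c_2$ and $\norm{x}_{L_p}\le c_2\sqrt p$ for $p=c_3(\log n)/\log N$, whose matrix fails ER($1$) with probability at least $1/2$. Here $c_0,\dots,c_3$ are absolute constants.
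\end{Theorem}

For a prescribed $p$, the published version \cite[Theorem C$'$]{LM17} gives failure when $N\lesssim\sqrt p\,(n/\log n)^{1/p}$. Mendelson \cite{Men18} gave a related example for matrices with normalized columns.

These results describe the worst member of a moment class, and the negative ones rest on specially built variables. They do not tell how many measurements a given $x$ requires. The main result of this note answers that question.

\begin{Definition}
Let $x_1^*\ge\dots\ge x_n^*$ be the rearrangement of $|x_1|,\dots,|x_n|$, and set
$$\Psi_d(X)=\max_{1\le k\le n/d}\frac{x_k^*}{\log(en/(kd))},\qquad
\omega_d=\E\min\Big\{1,\frac{\sqrt d}{\Psi_d(X)}\Big\},\qquad N_d=\frac{dL}{\omega_d}.$$
With $M_m=\max_{j\le m}|x_j|$ and $T>0$, let $H(T)$ be the harmonic mean
$$H(T)=\Big(\E\frac1{\max\{M_n,T\}}\Big)^{-1}.$$
\end{Definition}

\noindent{\bf Theorem A.} \textit{There is an absolute constant $c_0$, and for $0<\beta\le1$ there are $c_1,c_2>0$ depending only on $\beta$, with the following property. Let $x$ be any mean-zero, variance one random variable, let $1\le d\le n$, and let $\Gamma$ be the $N\times n$ matrix generated by $x$.}
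\begin{enumerate}
\item[(1)] \textit{If $d\ge2$, then ER($d$) holds with probability at most $c_0N/N_d$.}
\item[(2)] \textit{If $\E|x|\ge\beta$ and $N\ge c_1N_d$, then ER($d$) holds with probability at least $1-\exp(-c_2\omega_dN)$.}
\item[(3)] \textit{ER($1$) holds with probability at most $c_0N/H(2)$.}
\end{enumerate}

Thus, up to constants, a measurement generated by $x$ is worth a fraction $\omega_d$ of a gaussian one. No symmetry, no regularity of the tail and no moment beyond the second is assumed.

The variable behind Theorem~\ref{thm:LM} is a random sign that is amplified to height about $R$ with probability $\delta$. For it, $1/H(2)\lesssim 1/R+e^{-n\delta}$, so that example is one instance of part (3). Parts (1) and (2) also identify the exact condition for reconstruction with $O(dL)$ measurements when $d\ge 2$, through the following fact.

\begin{Corollary}\label{cor:tail}
For $K\ge2$, consider the condition
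\begin{equation}\label{eq:tail}
P\big(|x|>Ks\sqrt d\big)\le Ke^{-s}/d\qquad\text{for all }1\le s\le\log(en/d).
\end{equation}
If it holds, then $N_d\le c(K)\,dL$. Conversely, if $N_d\le KdL$, then it holds with $8eK$ in place of $K$.
\end{Corollary}

When the largest entries dominate, the constants can be found as well. Call a sequence $N^\sharp=N^\sharp(n)$ a \emph{sharp threshold} for a probability if, for each fixed $\eps>0$ and as $n\to\infty$, the probability tends to $1$ when $N\ge(1+\eps)N^\sharp$ and to $0$ when $N\le(1-\eps)N^\sharp$. The known sharp thresholds for iid matrices, such as those in \cite{DT,OT,CZJDL}, are gaussian ones. The next one is not. Set
$$Q(q)=\inf\{s\ge0:P(|x|>s)\le q\},\qquad m_d=\min\big\{\E|\inr{X,v}|:\ |\supp v|\le d,\ \norm{v}_1=1\big\}.$$

\vskip0.3cm
\noindent{\bf Theorem B.} \textit{Let $x$ have a fixed law for which $P(|x|>s)$ is regularly varying with index $-\alpha$, where $\alpha>2$. Put $b_n=Q(1/n)$ and assume that $\sqrt d\log n=o(b_n)$. Then the probability of ER($d$) has the sharp threshold}
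$$N^\sharp=\frac{b_n}{\gamma_\alpha m_d},\qquad\textit{where}\quad \gamma_\alpha=\int_0^\infty e^{-u^\alpha}du.$$
\textit{Here $m_1=\E|x|$, and $m_d=(1+o(1))\sqrt{2/(\pi d)}$ if $d\to\infty$.}
\vskip0.3cm

The condition on $d$ says exactly that $N^\sharp$ is of larger order than $d\log n$. The same method gives the optimal form of Theorem~\ref{thm:LM} for a fixed number of moments.

\vskip0.3cm
\noindent{\bf Theorem C.} \textit{Fix $p>2$ and $\kappa>1$. Assume that either $d=1$, or $d\to\infty$ and $\sqrt d\log n=o(n^{1/p})$. In these two cases put, respectively,}
$$K_1=\max_{1\le u\le\kappa^p}u^{1/(p-2)}(\kappa^p-u)^{1/p},\qquad K_d=\sqrt{\pi d/2}\,(\kappa^p-1)^{1/p}.$$
\textit{Then the infimum of the probability of ER($d$), over all mean-zero, variance one $x$ with $\norm{x}_{L_p}\le\kappa$, has the sharp threshold}
$$N^\sharp=\Big(\frac p{p+1}\Big)^{1+1/p}K_d\,n^{1/p}.$$

Finally, the restriction $d\ge2$ in part (1) of Theorem A cannot be removed. In Section~\ref{sec:d1} we give a variable with $N_1\sim N_2\sim\log^2n$ for which $O(\log^{3/2}n)$ measurements give ER($1$).

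\section{Proof of Theorem A}

Below, $c$ and $C$ are positive absolute constants that may change from line to line, $(e_j)$ is the standard basis, and $h_S$ is the restriction of $h$ to $S$. By Jensen's inequality, $T\le H(T)\le T+\sqrt n$.

If ER($d$) fails, the difference between a sparse vector and a competitor gives, after normalization, a vector $h$ and a set $S$ with
\begin{equation}\label{eq:nsp}
\Gamma h=0,\qquad\norm{h}_2=1,\qquad|S|\le d,\qquad\norm{h_{S^c}}_1\le\norm{h_S}_1.
\end{equation}
In particular, $h$ belongs to $\mathcal T=\{h:\norm{h}_2=1,\ \norm{h}_1\le2\sqrt d\}$.

In addition to symmetrization, contraction and Bernstein's inequality, we use the following standard facts. The first three may be found in \cite{BLM,LT}.
\begin{itemize}
\item \emph{Harris' inequality.} Two bounded, coordinatewise nonincreasing functions of independent random variables are nonnegatively correlated.
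\item \emph{L\'evy's inequality.} If the $\zeta_i$ are independent and symmetric, then $P(\max_i|\zeta_i|\ge s)\le4P(\sum_i\zeta_i\ge s)$.
\item \emph{Talagrand's inequality.} Let $Z=\sup_f|\sum_{i\le N}(f(X_i)-\E f)|$, where $|f|\le1$ and $N\E f^2\le m$ for all $f$ in the class. Then $Z\le C(\E Z+\sqrt{mu}+u)$ with probability at least $1-e^{-u}$.
\item \emph{The $\eps$-net theorem} \cite{HW,BEHW}. If $0<\eta\le1/2$ and $n\ge C(N/\eta)\log(1/\eta)$, then with probability at least $0.9$, a sample of $n$ independent points from a probability measure on $\R^N$ meets every closed half-space of measure at least $\eta$.
\end{itemize}

Adding rows preserves ER($d$). Suppose that ER($d$) has probability at most $1/2$ whenever there are at most $N_0$ rows, and let $q$ be its probability for $N\le N_0$ rows. Stacking independent matrices gives $(1-q)^{\lfloor N_0/N\rfloor}\ge1/2$, so $q\le2N/N_0$; for $N>N_0$ this bound is trivial. Hence, in parts (1) and (3), it suffices to bound the probability by $1/2$ when $N\le\eps N_d$ and $N\le\eps H(2)$ respectively, for a small absolute constant $\eps$.

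\subsection{Eliminating the spiky rows}

As in \cite{LM14}, we build a competitor to $v$ out of columns that carry a large entry. There, the other entries of those columns are treated as a worst-case perturbation. Here we solve the resulting linear system exactly. Two moments suffice for this because determinants are multilinear; the use of orthogonal minors is borrowed from Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCGZ}.

\begin{Lemma}\label{lem:system}
Let $A$ be a square matrix with independent entries satisfying $|\E A_{ik}|\le2a_i^2$ and $\E A_{ik}^2\le a_i^2$, where $a_i\ge0$ and $\tau=\norm{a}_2^2\le1/8$. There is an event $\Omega$ determined by $A$, with $P(\Omega^c)\le C\tau$, on which $\Id+A$ is invertible, and such that for every fixed $z$ the vector $u=(\Id+A)^{-1}z$ satisfies
$$\norm{\ind_\Omega(u_i-z_i)}_{L_2}\le Ca_i\big(\norm{z}_2+\norm{a}_\infty\norm{z}_1\big)\qquad\text{for all }i.$$
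\end{Lemma}

\proof
As an operator on $\ell_1$, $\E A$ has norm at most $2\tau$, so $G=(\Id+\E A)^{-1}$ has norm at most $2$. Since $G-\Id=-(\E A)G$, the entries in row $i$ of $G-\Id$ are at most $4a_i^2$ in modulus. Put $B=G(A-\E A)$ and $z'=Gz$. Then $G(\Id+A)=\Id+B$, and
\begin{equation}\label{eq:zprime}
|z_i'-z_i|\le4a_i\norm{a}_\infty\norm{z}_1,\qquad\norm{z'}_2\le\norm{z}_2+4\norm{a}_\infty\norm{z}_1.
\end{equation}
The columns of $B$ are independent and centered. Their covariances are dominated by $\Sigma=G\,{\rm diag}(a_i^2)\,G^\top$, and $\sqrt{\Sigma_{ii}}\le a_i+4a_i^2\sqrt\tau\le2a_i$.

Let $B_{S,U}$ be the submatrix with rows $S$ and columns $U$, where $|S|=|U|=s$. Its determinant is linear in each column. Hence minors with different column sets are orthogonal in $L_2$. For the same reason, the second moment of a minor does not decrease when its columns are replaced, one at a time, by independent gaussian vectors with covariance $\Sigma_{S,S}$. With Hadamard's inequality, this gives
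$$\E(\det B_{S,U})^2\le s!\det\Sigma_{S,S}\le s!\prod_{i\in S}4a_i^2.$$
Note also that $\sum_{|S|=s}s!\prod_{i\in S}4a_i^2\le(4\tau)^s$. So $\Delta=\det(\Id+B)=\sum_S\det B_{S,S}$ satisfies $\E(\Delta-1)^2\le8\tau$, and we take $\Omega=\{\Delta\ge1/2\}$.

On $\Omega$ one has $(\Id+B)(z'-u)=Bz'$. Apply Cramer's rule and expand each column $e_l+Be_l$, $l\ne i$, to get
$$\Delta\,(z_i'-u_i)=\sum_k\ \sum_{S:\ i,k\notin S}\pm z_k'\det B_{S\cup\{i\},S\cup\{k\}}.$$
A column set of size $s+1$ occurs in at most $s+1$ terms. By orthogonality and the Cauchy--Schwarz inequality, the second moment of the right-hand side is at most
$$4a_i^2\norm{z'}_2^2\sum_{s\ge0}(s+1)^2(4\tau)^s\le Ca_i^2\norm{z'}_2^2.$$
Together with \eqref{eq:zprime}, this proves the claim.
\endproof

\begin{Lemma}\label{lem:elim}
Let $T\ge2$ and $J\subset\{1,\dots,n\}$, with $n'=n-|J|-N\ge1$. There are a $\sigma$-algebra $\mathcal F$, independent of the columns in $J$, and $\mathcal F$-measurable iid variables $a_1,\dots,a_N$, distributed as $1/\max\{M_{n'},T\}$, with the following properties. First,
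\begin{equation}\label{eq:Ea}
\E\norm{a}_1\le\frac N{H(T)}+\frac{N(|J|+N)}{nT}.
\end{equation}
Next, put $F=\{i:a_i=1/T\}$ and $\rho=\norm{a}_1/T$, and let $P'$, $\E'$ denote conditioning on $\mathcal F$. When $\rho\le1/8$, there is an event $\Omega$ with $P'(\Omega^c)\le C\rho$ on which, for every fixed $v$ supported in $J$, one can write $\Gamma v=\Gamma t+r$ with $\supp r\subset F$ and
$$\E'\ind_\Omega\Big(\norm{t}_1-\sum_{i=1}^Na_i|\inr{X_i,v}|\Big)_+\le C\sqrt\rho\,\norm{a}_1\norm{v}_2,\qquad\max_i\E'\ind_\Omega r_i^2\le C\norm{v}_2^2.$$
\end{Lemma}

\proof
Examine the rows in turn. At step $i$, let $J_i$ consist of the first $n'$ indices outside $J$ that have not yet been marked, and put $1/a_i=\max\{T,\max_{j\in J_i}|x_{ij}|\}$. If $1/a_i>T$, mark the smallest index $j(i)\in J_i$ at which the maximum is attained, and call $x_{i,j(i)}$ a pivot. The rows that have a pivot form the set $I=F^c$. Let $\mathcal F$ be generated by $I$ and by the positions and values of the pivots.

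Since $J_i$ is determined by what was recorded in earlier rows, the $a_i$ are iid with the stated law. By symmetry, $P(M_{n'}<M_n)\le(n-n')/n$, which gives \eqref{eq:Ea}.

Given $\mathcal F$, the entries other than the pivots are independent. Such an entry of row $i$ has the law of $x$, possibly conditioned on $|x|\le1/a_i$ or on $|x|<1/a_i$. Its second moment is therefore at most $1$. Because $\E x=0$ and $\E|x|\ind_{\{|x|\ge1/a_i\}}\le a_i$, its mean is at most $a_i/(1-a_i^2)\le2a_i$ in modulus.

For $i,k\in I$ set
$$z_i=\frac{\inr{X_i,v}}{x_{i,j(i)}},\qquad A_{ii}=0,\qquad A_{ik}=\frac{x_{i,j(k)}}{x_{i,j(i)}}\quad(k\ne i).$$
Conditionally, Lemma~\ref{lem:system} applies with $\tau\le\rho$, and $z$ is independent of $A$. On the resulting event $\Omega$ let $u=(\Id+A)^{-1}z$, $t=\sum_{k\in I}u_ke_{j(k)}$ and $r=\Gamma v-\Gamma t$. Then $r$ vanishes on $I$. We have $\E'\norm{z}_2^2\le\rho\norm{v}_2^2$ and $\norm{a}_\infty^2\E'\norm{z}_1^2\le\rho^2\norm{v}_2^2$, so
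$$\E'\ind_\Omega(u_i-z_i)^2\le C\rho\,a_i^2\norm{v}_2^2.$$
This implies the first estimate, and also that $\E'\ind_\Omega u_i^2\le Ca_i^2\norm{v}_2^2$. A row $i\in F$ is conditionally independent of $(\Omega,u)$, and hence
$$\E'\ind_\Omega(\Gamma t)_i^2\le\E'\ind_\Omega\big(\norm{u}_2^2+4T^{-2}\norm{u}_1^2\big)\le C(\rho+\rho^2)\norm{v}_2^2.$$
As $\E'(\Gamma v)_i^2=\norm{v}_2^2$, the second estimate follows.
\endproof

\noindent{\bf Proof of part (3).}\ \ Let $N\le\eps H(2)$, so that $N\le3\eps\sqrt n$. Apply Lemma~\ref{lem:elim} with $T=2$, $J=\{1\}$ and $v=e_1$. For small $\eps$, \eqref{eq:Ea} gives $\E\norm{a}_1\le2\eps$, so $\norm{a}_1\le\sqrt\eps$ with probability at least $1-2\sqrt\eps$. On that event $F$ is empty, $\rho\le\sqrt\eps$ and $\E'\ind_\Omega\norm{t}_1\le C\sqrt\eps$. Thus, with probability at least $1-C\sqrt\eps$, one has $\Gamma e_1=\Gamma t$ and $\norm{t}_1<1$.
\endproof

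\subsection{Necessity}

We begin with a crude bound. For $k=e^s$ with $0\le s\le L-1$,
$$\sqrt k\log(en/(kd))\ge(1+s/2)(L-s)\ge L/2.$$
Since $x_k^*\le\norm{X}_2/\sqrt k$, this gives $\Psi_d(X)\le2\norm{X}_2/L$; the choice $k=n/d$ gives $\sqrt d\le2\sqrt n/L$. By Jensen's inequality,
\begin{equation}\label{eq:crude}
N_d\le\sqrt d\,L\,\E\max\{\sqrt d,\Psi_d(X)\}\le4\sqrt{nd}.
\end{equation}

Next we separate the largest coordinate of $X$ from those of moderate size. In this subsection, with $\ell$ ranging over integers,
$$W_0=\max\Big\{4\sqrt d,\ \max_{1\le\ell\le L/30}\frac{Q(e^{-\ell}/d)}\ell\Big\},\qquad T=LW_0.$$
The inner maximum is omitted if $L<30$. Recall that $P(|x|>Q(q))\le q\le P(|x|\ge Q(q))$.

\begin{Lemma}\label{lem:compare}
$N_d\le240\sqrt d\,H(T)$.
\end{Lemma}

\proof
Let $\mathcal E$ be the event that, for each $1\le\ell\le L/30$, fewer than $4e^{-\ell/2}n/d$ of the $|x_j|$ exceed $\ell W_0$. By Markov's inequality, $P(\mathcal E^c)\le\sum_{\ell\ge1}e^{-\ell/2}/4<1/2$.

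Fix $k\le n/d$, and put $s=\log(en/(kd))\ge1$ and $\ell=\lceil2s+1\rceil\le4s$. Then $4e^{-\ell/2}n/d\le k$. If $s\le L/120$, it follows that $x_k^*/s\le4W_0$ on $\mathcal E$. Otherwise, $x_k^*/s\le120M_n/L$. So on $\mathcal E$,
$$\max\{\sqrt d,\Psi_d(X)\}\le\frac{120}L\max\{M_n,T\}.$$
Both $\ind_{\mathcal E}$ and $1/\max\{M_n,T\}$ are nonincreasing in each $|x_j|$. Harris' inequality now gives $\omega_d\ge\sqrt dL/(240H(T))$.
\endproof

The next lemma uses the entries of moderate size. Its first step is the principle that a random polytope contains a floating body; see \cite{GKKMR}, and \cite{BFGHR} for the approach through $\eps$-nets. Here the resulting inclusion holds only up to a sparse error.

\begin{Lemma}\label{lem:moderate}
Assume that $W_0>4\sqrt d$ and $N\le4\eps\sqrt{nd}$, where $\eps$ is a small enough absolute constant. With probability at least $0.9$, every $y\in\R^N$ can be written as $y=\Gamma t'+y'$, with
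$$|\supp y'|\le\frac d{40},\qquad\norm{t'}_1\le\frac{9d}{W_0}\norm{y}_\infty+\frac{240}T\norm{y}_1.$$
\end{Lemma}

\proof
Write $W_0=R/\ell$, where $R=Q(e^{-\ell}/d)>4$ and $\ell\le L/30$. Put $g=\lceil d/40\rceil$ and $k=\lfloor L/(30\ell)\rfloor$, so that $kR\ge T/60$. For $w\in\R^N$ let
$$\sigma(w)=\frac R4\sum_{l=1}^kw^*_{lg},$$
where $w^*$ is the nonincreasing rearrangement of $(|w_i|)$, continued by zeros.

Let $Y,Y'$ be independent copies of a column of $\Gamma$. The coordinates of $Y-Y'$ are independent and symmetric. Since $P(|x|\le2)\ge3/4$, each has modulus at least $R/2$ with probability at least $q=3e^{-\ell}/(4d)$. Order the indices by decreasing $|w_i|$ and cut them into blocks of length $g$. By L\'evy's inequality, the $l$-th full block contributes at least $Rw^*_{lg}/2$ to $\inr{Y-Y',w}$ with probability at least
$$\tfrac14\big(1-(1-q)^g\big)\ge gq/8\ge e^{-\ell}/440\ge e^{-7.1\ell}.$$
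Use this for the full blocks with $l\le k$. The remaining indices contribute a nonnegative amount with probability at least $1/2$. Hence $P(\inr{Y-Y',w}\ge2\sigma(w))\ge e^{-L/4}/2$, and one of the half-spaces $\{\pm\inr{\cdot,w}\ge\sigma(w)\}$ has measure at least $\eta=e^{-L/4}/4$ under the law of $Y$. As $N/n\le4\eps e^{(1-L)/2}$, the $\eps$-net theorem applies. So with probability at least $0.9$,
$$\norm{\Gamma^\top w}_\infty\ge\sigma(w)\qquad\text{for all }w\in\R^N.$$

Work on this event. By linear programming duality,
$$\min_{\Gamma t'+y'=y}\Big(\norm{t'}_1+\frac5R\norm{y'}_1\Big)=\max\Big\{\inr{y,w}:\norm{\Gamma^\top w}_\infty\le1,\ \norm{w}_\infty\le\frac5R\Big\}.$$
Take optimal $t',y',w$. Then $\sum_{l\le k}w^*_{lg}\le4/R$, so fewer than $g$ coordinates of $w$ have modulus $5/R$. By complementary slackness, $y'$ is supported on those coordinates. Moreover,
$$\sum_{i\le kg}w_i^*\le g\Big(w_1^*+\sum_{l<k}w^*_{lg}\Big)\le\frac{9g}R\le\frac{9d}{W_0},\qquad w^*_{kg}\le\frac4{kR}\le\frac{240}T.$$
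The claim follows from $\norm{t'}_1\le\inr{y,w}$.
\endproof

\noindent{\bf Proof of part (1).}\ \ The two reductions above leave only a few coordinates, to which we apply the packing argument of Foucart, Pajor, Rauhut and Ullrich \cite{FPRU}.

Let $N\le\eps N_d$ and $\delta=\eps^{1/4}$, with $\eps$ small. If $L\le200$, then \eqref{eq:crude} gives $N<d$, so $\ker\Gamma$ contains a nonzero $d$-sparse vector and ER($d$) fails. Assume that $L>200$, and put $\theta=W_0/\sqrt d\ge4$.

Apply Lemma~\ref{lem:elim} with a set $J$ of size $\lceil\sqrt{nd}\rceil$; note that $|J|+N\le3\sqrt{nd}<n$. By \eqref{eq:Ea}, \eqref{eq:crude} and Lemma~\ref{lem:compare},
$$\E\norm{a}_1\le240\eps\sqrt d+12\eps d/T\le250\eps\sqrt d.$$
So with probability at least $1-250\delta^2$,
\begin{equation}\label{eq:F}
\norm{a}_1\le\delta^2\sqrt d,\qquad\rho\le\delta^2,\qquad|F|\le T\norm{a}_1\le\delta^2\sqrt d\,T=\delta^2\theta dL.
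\end{equation}

Let $d_0=\lfloor d/2\rfloor\ge d/3$. By \cite[Lemma 10.12]{FR}, there are at least $(|J|/(4d_0))^{d_0/2}\ge e^{dL/18}$ subsets of $J$ of size $d_0$, any two of which share fewer than $d_0/2$ elements. Let $\mathcal V$ consist of their indicator vectors divided by $d_0$. For distinct $v,v'\in\mathcal V$, the difference $v-v'$ is $d$-sparse, and
$$\norm{v}_1=1,\qquad\norm{v}_2^2\le3/d,\qquad\norm{v-v'}_1>1.$$

For $v\in\mathcal V$ write $\Gamma v=\Gamma t+r$ as in Lemma~\ref{lem:elim}. Split $r=r'+r''$, where $r''$ retains the coordinates of modulus greater than $W_0/(100d)$. Under \eqref{eq:F},
$$\E'\ind_\Omega\norm{t}_1\le C\delta^2,\qquad\E'\ind_\Omega\norm{r}_1\le C\delta^2T,\qquad\E'\ind_\Omega|\supp r''|\le\frac{C|F|}{\theta^2}\le\frac{C\delta^2dL}\theta.$$
Call $v$ \emph{good} if $\norm{t}_1\le1/20$, $\norm{r}_1\le T/2400$ and $|\supp r''|\le\delta dL/\theta$. Apply Markov's inequality to each $v$, and then to the proportion of vectors that are not good. With probability at least $1-C\delta$, \eqref{eq:F} and $\Omega$ hold and at least half of $\mathcal V$ is good. If $\theta>4$, intersect this event with the one in Lemma~\ref{lem:moderate}. The resulting event has probability greater than $1/2$, and we show that ER($d$) fails on it.

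For each good $v$ there is $t_v$ with $\norm{t_v}_1\le1/4$ for which $y_v=\Gamma(v-t_v)$ is supported in a set $D_1\cup D_2$, where
\begin{equation}\label{eq:D}
D_1\subset F,\quad|D_1|\le\delta dL/\theta,\qquad D_2\subset\{1,\dots,N\},\quad|D_2|\le d/40.
\end{equation}
Indeed, if $\theta=4$, take $t_v=t$ and $D_1=F$. If $\theta>4$, write $r'=\Gamma t'+y'$ by Lemma~\ref{lem:moderate}. Then $\norm{t'}_1\le0.19$, and $t_v=t+t'$ gives $y_v=r''+y'$.

Suppose that ER($d$) holds, and equip the range of $\Gamma$ with the norm $\norm{y}_\Gamma=\min\{\norm{t}_1:\Gamma t=y\}$. Then $\norm{\Gamma(v-v')}_\Gamma=\norm{v-v'}_1>1$ for distinct $v,v'\in\mathcal V$. So the vectors $y_v$ have norm at most $5/4$ and are more than $1/2$ apart. By comparing volumes, a subspace of dimension $m$ contains at most $6^m$ of them. Summing over the pairs in \eqref{eq:D},
$$\tfrac12e^{dL/18}\le\sum_{D_1}6^{|D_1|}\sum_{D_2}6^{|D_2|}.$$
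For $0<\lambda\le1$ one has $\sum_{j\le s}\binom mj6^j\le\lambda^{-s}e^{6\lambda m}$. With $\lambda=1/\theta$, the first sum is at most $e^{2\delta dL}$. With $\lambda=e^{-L}$ and $N\le n$, the second is at most $e^{dL/40+3d}$. Hence
$$dL/18\le\log2+2\delta dL+dL/40+3d,$$
which is false for $L>200$ and $\delta<1/200$.
\endproof

\noindent{\bf Proof of Corollary~\ref{cor:tail}.}\ \ Assume \eqref{eq:tail}. If $L\le2\log K$, the claim follows from \eqref{eq:crude}. Otherwise, $s=\ell+\log K$ is admissible for every $1\le\ell\le L/30$, so $W_0\le c(K)\sqrt d$. By the choice $s=L$ and Chebyshev's inequality, $P(|x|>KL\sqrt d)\le\min\{K/(en),1/4\}$. Hence $P(M_n\le KL\sqrt d)\ge e^{-K}$ and $H(T)\le c(K)L\sqrt d$. Now apply Lemma~\ref{lem:compare}.

Conversely, if $\omega_d\ge1/K$, then $\Psi_d(X)\le2K\sqrt d$ with probability at least $1/(2K)$. Observe that
\begin{equation}\label{eq:latek}
x_k^*\le x^*_{\lfloor n/d\rfloor}\le2\Psi_d(X)\qquad\text{for }k>n/d.
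\end{equation}
So on that event, for $1\le s\le L$, at most $e^{1-2s}n/d\le e^{-s}n/d$ of the $|x_j|$ exceed $4Ks\sqrt d$. Their number is binomial, with mean $\mu$ say, and it is at most $\mu/2$ with probability at most $4/\mu$. Therefore $\mu\le\max\{2e^{-s}n/d,8K\}\le8eKe^{-s}n/d$.
\endproof

\subsection{Sufficiency}

To prove part (2), we apply Mendelson's small ball method \cite{Men15}, in the form used in \cite{DLR}, after giving each row a weight. Put
$$T_0=4/\beta,\qquad W=\max\{T_0\sqrt d,\Psi_d(X)\},\qquad b=\sqrt d/W\le1,\qquad m=N\E b,$$
and let $W_i,b_i$ be the values for the row $X_i$. Then $m\ge\omega_dN/T_0\ge c_1dL/T_0$. With $\phi(u)=\min\{|u|,1\}$, it suffices by \eqref{eq:nsp} to show that $\sum_ib_i\phi(\inr{X_i,h})>0$ for all $h\in\mathcal T$.

The weight $b$ is nonincreasing in each $|x_j|$, and depends only on the coordinates of modulus greater than $T_0$. Let $b^{(j)}$ be its value when $x_j$ is replaced by $0$. Then $b^{(j)}$ is independent of $x_j$, and $b\le b^{(j)}$, with equality if $|x_j|\le T_0$. As $P(|x|\le T_0)\ge1/2$,
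\begin{equation}\label{eq:b}
\E b\ind_{\{|x_j|\le T_0\}}\ge\tfrac12\E b,\qquad\E bx_j^2\le\E b^{(j)}\le2\E b.
\end{equation}

\emph{The mean.} Condition on $J=\{j:|x_j|\le T_0\}$ and on the coordinates outside $J$. This fixes $b$. The coordinates in $J$ become independent copies of a variable $\xi$ with $|\xi|\le T_0$. Since $\E|x|\ind_{\{|x|>T_0\}}\le\beta/4$, we have $\E|\xi-\E\xi|\ge\E|\xi|-|\E\xi|\ge\beta/2$. Now $\phi(u-u')\le\phi(u)+\phi(u')$, so the conditional mean of $\phi(\inr{X,h})$ is at least $\frac12\E\phi(\zeta)$, where $\zeta=\sum_{j\in J}h_j(\xi_j-\xi_j')$ and the $\xi_j,\xi_j'$ are independent copies of $\xi$. One has
$$\E\zeta^2\ge\beta^2\norm{h_J}_2^2/2,\qquad\E\zeta^4\le3(2T_0)^4\norm{h_J}_2^4,$$
and the Paley--Zygmund inequality gives $\E\phi(\zeta)\ge c(\beta)\norm{h_J}_2^2$. By \eqref{eq:b},
\begin{equation}\label{eq:mean}
N\,\E b\,\phi(\inr{X,h})\ge c(\beta)\,m\qquad(h\in\mathcal T).
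\end{equation}

\emph{An exponential moment.} Let $z=x_1/W$. We claim that
\begin{equation}\label{eq:mgf}
\E z^2e^{|z|/8}\le C\,\E b/d.
\end{equation}
The range $|z|\le2$ is handled by $\E z^2\le\E bx_1^2/d$ and \eqref{eq:b}. For the rest, use $z^2e^{|z|/8}\le8|z|e^{|z|/4}$ and average over the coordinates, which are exchangeable. By \eqref{eq:latek}, only the $x_k^*$ with $k\le n/d$ can exceed $2W$. With $\nu^2=\norm{X}_2^2/n$, the Cauchy--Schwarz inequality gives
$$\frac1n\sum_{k\le n/d}\frac{x_k^*}We^{x_k^*/(4W)}\le\frac\nu W\Big(\frac1n\sum_{k\le n/d}\sqrt{\frac{en}{kd}}\Big)^{1/2}\le\frac{C\nu b}d.$$
Finally, $\E\nu b\le\E(1+\nu^2)b\le3\E b$ by \eqref{eq:b}, proving \eqref{eq:mgf}.

\emph{The fluctuations.} Let $U=\sum_i\eps_iX_i/W_i$, with independent random signs $\eps_i$. By \eqref{eq:mgf}, there is an absolute constant $C_1$ with
$$\E e^{\lambda U_j}=(\E\cosh\lambda z)^N\le\exp(C_1\lambda^2m/d)\qquad(|\lambda|\le1/8).$$
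Take $\lambda=\sqrt{dL/m}$, which is at most $1/8$ if $c_1$ is large, and $s=(C_1+1)L/\lambda$. Since $u_+^2\le e^u$,
$$\E\sum_j(|U_j|-s)_+^2\le2n\lambda^{-2}e^{-L}\le d/\lambda^2.$$
Therefore $\E\sup_{h\in\mathcal T}|\inr{U,h}|\le2\sqrt d\,s+\sqrt d/\lambda\le C\sqrt{mL}$. Let
$$Z=\sup_{h\in\mathcal T}\Big|\sum_{i=1}^Nb_i\phi(\inr{X_i,h})-N\E b\,\phi(\inr{X,h})\Big|.$$
Symmetrization and contraction give $\E Z\le4\sqrt d\,\E\sup_{h\in\mathcal T}|\inr{U,h}|\le C\sqrt{mdL}$. By Talagrand's inequality, $Z\le C(\sqrt{mdL}+\sqrt{mu}+u)$ with probability at least $1-e^{-u}$. If $u=c'(\beta)m$ with $c'(\beta)$ small, and $c_1$ is large, this is less than the right-hand side of \eqref{eq:mean}. The proof of Theorem A is complete.
\endproof

\subsection{The case $d=1$ is exceptional}\label{sec:d1}

Up to normalization, let $x$ be a random sign which, independently and with probability $(\log\log n)/n$, is multiplied by $n^{1/4}$. A row has no such spike with probability $(1+o(1))/\log n$, and otherwise $\Psi_d(X)\gtrsim n^{1/4}/\log n$. Hence $N_1\sim N_2\sim\log^2n$.

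Take $N=2N'$ with $N'=\lceil\log^{3/2}n\rceil$, and put $r=\lceil\log^{1/3}n\rceil$. Each of the following holds with probability tending to $1$.
\begin{itemize}
\item There are $r$ rows without spikes among the first $N'$. Sort the columns into classes by their pattern on these rows, up to a global sign. Each class has at most $4n2^{-r}$ members.
\item No class has two spikes in the last $N'$ rows, because $2^r(4N'2^{-r}\log\log n)^2\to0$.
\item No two columns agree up to a global sign on $N'-1$ of the last $N'$ rows, because $n^2N'2^{-N'}\to0$.
\end{itemize}
If ER($1$) fails, some column is an absolutely convex combination of other columns. A sign vector is an extreme point of the cube, so all the columns involved lie in one class. For the same reason they agree, up to sign, on all rows in which this class has no spike. That is excluded by the last two items, so ER($1$) holds with probability tending to $1$.

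\section{Proof of Theorems B and C}

Both theorems follow from a general statement, which places the threshold at $H(T)/m_d$.

\begin{Theorem}\label{thm:sharp}
Let $x$, $d\le n$, $N$ and $T$ depend on $n$, with $\E|x|$ bounded away from zero, and fix $0<\eps<1$.
\begin{enumerate}
\item[(a)] If $\sqrt d=o(T)$, $P(|x|>T)\ge2(\log n)/n$ and $N\le(1-\eps)H(T)/m_d$, then the probability of ER($d$) tends to $0$.
\item[(b)] If $\sqrt d\log n=o(T)$, $n\sqrt d\,H(T)\,P(|x|>T/\log^2n)^2\to0$ and $N\ge(1+\eps)H(T)/m_d$, then the probability of ER($d$) tends to $1$.
\end{enumerate}
\end{Theorem}

\proof
By \eqref{eq:khin}, $c\,\E|x|/\sqrt d\le m_d\le1/\sqrt d$, and a vector $v$ that attains $m_d$ satisfies $\norm{v}_2=O(1/\sqrt d)$.

(a) Chebyshev's inequality gives $T\le\sqrt n$. Thus $d=o(n)$ and $N=O(\sqrt{nd})=o(n)$. Apply Lemma~\ref{lem:elim} to this $v$, with $J=\supp v$. The set $F$ is nonempty with probability at most $Nn^{-2+o(1)}\to0$. By \eqref{eq:Ea},
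$$m_d\E\norm{a}_1\le1-\eps+O(\sqrt d/T),\qquad\E\rho=O(\sqrt d/T)\to0.$$
The sum $\sum_ia_i|\inr{X_i,v}|$ has independent terms, mean $m_d\E\norm{a}_1$ and variance at most $\norm{v}_2^2\E\rho\to0$. Also, $\sqrt\rho\,\norm{a}_1\norm{v}_2\to0$ in probability. Hence, with probability tending to $1$, $\Gamma v=\Gamma t$ and $\norm{t}_1\le1-\eps/2$.

(b) We may take $N=\lceil(1+\eps)H(T)/m_d\rceil$. Let $a=1/\max\{M_n,T\}$, with value $a_i$ for the row $X_i$. Then $\Lambda=N\E a$ is of order $\sqrt d$, and $\Lambda m_d\ge1+\eps$. Call an entry a \emph{spike} if its modulus exceeds $T/\log^2n$, and let $q$ be the probability of this. By assumption $nNq^2\to0$; since $d\le\min\{n,N\}$ for large $n$, also $dq\to0$.

Write $X=\bar X+\hat X$, where $\hat X$ holds the spikes; $a$ is a function of $\hat X$. We may assume that $\bar x_j=\xi_j\ind_{\{\hat x_j=0\}}$, where $\Xi=(\xi_j)$ is independent of $\hat X$ and its coordinates are independent copies of $x$ conditioned not to be a spike. Then $\E\xi_j^2\le1$ and $\E|x_j-\xi_j|\le\sqrt q+q$. By Harris' inequality, $\E a\ind_{\{\hat x_j\ne0\}}\le q\E a$.

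Fix a large $K$, and put $\phi(u)=\min\{|u|,K\}$ and $E(h)=\E|\inr{X,h}|$. Replacing $\bar X$ by $\Xi$ and then $\Xi$ by $X$ gives, uniformly in $h\in\mathcal T$,
$$\E a\,\phi(\inr{\bar X,h})\ge\E a\,\big(\E\phi(\inr{\Xi,h})-2\sqrt d\,q\big)\ge\E a\,\big(E(h)-1/K-o(1)\big).$$
By symmetrization and contraction, the expected supremum over $\mathcal T$ of the deviation of $\sum_ia_i\phi(\inr{\bar X_i,h})$ from its mean is at most $8\sqrt d\,\E\max_j|\sum_i\eps_ia_i\bar x_{ij}|$. The terms of the inner sum are bounded by $1/\log^2n$, and their total variance is at most $\Lambda/T=o(1/\log n)$. By Bernstein's inequality the expected maximum is $o(1)$. So with probability tending to $1$,
\begin{equation}\label{eq:low}
\sum_ia_i\phi(\inr{\bar X_i,h})\ge\Lambda\big(E(h)-2/K\big)\qquad\text{for all }h\in\mathcal T.
\end{equation}
Call a row \emph{crowded} if one of its spikes shares a column with another spike. The expected sum of $a_i$ over crowded rows is at most $Nn\cdot q\E a\cdot Nq=o(\Lambda)$. So this sum is at most $\Lambda/K^2$ with probability tending to $1$.

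On these two events, suppose that $h$ and $S$ satisfy \eqref{eq:nsp}. Let $D$ be the set of rows that are crowded or have a spike in a column of $S$. At most $d$ of them are not crowded, so for large $n$,
$$\sum_{i\in D}a_i\le\Lambda/K^2+d/T\le2\Lambda/K^2.$$
Outside $D$, each column has at most one spike, and the columns in $S$ have none. Since $a_i|x_{ij}|\le1$ and $\Gamma h=0$,
$$\sum_{i\notin D}a_i|\inr{\bar X_i,h}|=\sum_{i\notin D}a_i|\inr{\hat X_i,h}|\le\norm{h_{S^c}}_1\le\norm{h_S}_1\le\frac{E(h_S)}{m_d}\le\frac{\Lambda E(h)}{1+\eps}.$$
The last step uses $E(h_S)\le E(h)$, which is Jensen's inequality. Comparing with \eqref{eq:low}, we get $\eps E(h)/(1+\eps)\le4/K$. For large $K$ this contradicts \eqref{eq:khin}.
\endproof

\begin{Lemma}\label{lem:md}
If $d\to\infty$ and the variables $x^2$ are uniformly integrable as $n$ varies, then $\sqrt d\,m_d\to\sqrt{2/\pi}$.
\end{Lemma}

\proof
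By Lindeberg's theorem, $\E|\inr{X,h}|/\norm{h}_2\to\sqrt{2/\pi}$ whenever $\norm{h}_\infty/\norm{h}_2\to0$. A vector with $d$ equal nonzero coordinates gives the upper bound. For the lower bound, let $v$ attain $m_d$, and obtain $h$ by deleting its coordinates of modulus greater than $d^{-3/4}$. Their $\ell_1$ mass is at most $d^{3/4}\norm{v}_2^2=O(d^{-1/4})$. Hence $\norm{h}_2\ge(1-o(1))/\sqrt d$ and $\norm{h}_\infty/\norm{h}_2\to0$, while $m_d\ge\E|\inr{X,h}|$.
\endproof

\noindent{\bf Proof of Theorem B.}\ \ We use standard properties of regular variation \cite{BGT}: $b_n=n^{1/\alpha+o(1)}$; $nP(|x|>b_n/u)\to u^\alpha$ for every $u>0$; and, by Potter's bounds, for large $n$,
$$u^2/2\le nP(|x|>b_n/u)\le2u^{\alpha+1}\qquad(1\le u\le\log^3n).$$
In the identity
$$\frac{b_n}{H(T)}=\int_0^{b_n/T}P(M_n<b_n/u)\,du,$$
the integrand therefore tends to $e^{-u^\alpha}$, and it is at most $e^{-u^2/2}$ for $1\le u\le\log n$.

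For $T=b_n/\log n$ we obtain $b_n/H(T)\to\gamma_\alpha$, and Theorem~\ref{thm:sharp}(a) gives failure below the threshold. For $T=\eta b_n$ with $\eta$ fixed and small, the limit of $b_n/H(T)$ is as close to $\gamma_\alpha$ as we wish, and
$$n\sqrt d\,H(T)P(|x|>T/\log^2n)^2\le n^{2/\alpha-1+o(1)}\to0.$$
Theorem~\ref{thm:sharp}(b) gives success above the threshold. The asymptotic value of $m_d$ comes from Lemma~\ref{lem:md}.
\endproof

\noindent{\bf Proof of Theorem C.}\ \ \emph{Above the threshold.} Take any sequence of admissible variables $x$. Fix $s_0,\eta>0$ and put
$$T=\eta n^{1/p},\qquad B=\int_0^{s_0/n}Q^p,\qquad u=\kappa^p-B.$$
Recall that $|x|$ has the law of $Q(U)$, with $U$ uniform on $(0,1)$. On $(s_0/n,1)$ one has $\int Q^p\le u$ and, by H\"older's inequality, $\int Q^2=1-o(1)$. Applying H\"older's inequality again gives $u\ge1-o(1)$ and $\E|x|\ge(1-o(1))u^{-1/(p-2)}$. Using Lemma~\ref{lem:md} when $d\to\infty$, we find in both cases that
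\begin{equation}\label{eq:BK}
B^{1/p}/m_d\le(1+o(1))K_d,\qquad1/m_d\le C(p,\kappa)K_d.
\end{equation}

The variable $M_n$ has the law of $Q(V/n)$, where $V$ has density $(1-s/n)^{n-1}$ on $(0,n)$. With $f(s)=\max\{Q(s/n),T\}$, it follows that
$$\frac1{H(T)}\ge(1-o(1))\int_0^{s_0}\frac{e^{-s}}{f(s)}\,ds,\qquad\int_0^{s_0}f^p\le n(B+s_0\eta^p).$$
By H\"older's inequality,
$$I_0:=\int_0^{s_0}e^{-sp/(p+1)}ds\le\Big(\int_0^{s_0}\frac{e^{-s}}{f(s)}\,ds\Big)^{p/(p+1)}\Big(\int_0^{s_0}f^p\Big)^{1/(p+1)}.$$
Hence
$$H(T)\le(1+o(1))\,I_0^{-1-1/p}\,n^{1/p}\big(B^{1/p}+s_0^{1/p}\eta\big).$$
Now $I_0\to(p+1)/p$ as $s_0\to\infty$. Choosing $s_0$ large and then $\eta$ small, \eqref{eq:BK} gives $H(T)/m_d\le(1+\eps/2)N^\sharp$ for large $n$. By Markov's inequality,
$$n\sqrt d\,H(T)P(|x|>T/\log^2n)^2\le n^{2/p-1+o(1)}\to0.$$
So Theorem~\ref{thm:sharp}(b) applies when $N\ge(1+\eps)N^\sharp$. As the sequence was arbitrary, the infimum tends to $1$.

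\emph{Below the threshold.} We choose a variable for which the inequalities above are almost equalities. Fix $1\le u<\kappa^p$ and $0<B<\kappa^p-u$, and define $R$ by $R^p=nBp/(p+1)$. Let $U$ be uniform on $(0,1)$ and let $z$ be symmetric, with
$$|z|=R\max\big\{e^{-nU/(p+1)},\,1/\log n\big\}\qquad\text{if }nU\le3\log n.$$
If $nU>3\log n$, let $|z|$ equal $u^{1/(p-2)}$ with conditional probability $u^{-2/(p-2)}$, and $0$ otherwise. Then
$$\E|z|\to u^{-1/(p-2)},\qquad\E z^2\to1,\qquad\E|z|^p\to u+B<\kappa^p,$$
so $x=z/\norm{z}_{L_2}$ is admissible for large $n$.

For $T=R/(2\log n)$ one has $\sqrt d=o(T)$ and, for large $n$, $P(|x|>T)=3(\log n)/n$. Moreover,
$$\frac1{H(T)}\le\frac{1+o(1)}R\int_0^{3\log n}e^{s/(p+1)}e^{-s}ds+\frac{n^{-3}}T=(1+o(1))\frac{p+1}{pR}.$$
Thus $H(T)\ge(1-o(1))(p/(p+1))^{1+1/p}(nB)^{1/p}$. Let $u$ attain the maximum in $K_1$ if $d=1$, and let $u=1$ if $d\to\infty$. For $B$ close enough to $\kappa^p-u$, we get $H(T)/m_d\ge(1-\eps/2)N^\sharp$ for large $n$. By Theorem~\ref{thm:sharp}(a), the probability of ER($d$) tends to $0$ when $N\le(1-\eps)N^\sharp$.
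\endproof

\end{document}
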